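\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\SUB}{Sub}
\DeclareMathOperator{\sumv}{sum}
\DeclareMathOperator{\wgt}{wgt}
\newcommand{\problem}{SMEF}

\title{\bf Minimizing subsidies for envy-freeness:\\two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Envy among agents who share indivisible items can be removed by paying them subsidies. Caragiannis and Ioannidis studied how well the minimum total subsidy can be approximated when valuations are additive and non-negative. They proved that, when the number $n$ of agents is part of the input, it is NP-hard to come within an additive error of $3\cdot 10^{-4}$ times the sum of all valuations. They also gave an additive approximation scheme for constant $n$.

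We give short proofs of both theorems. Our hardness proof is a direct reduction from {\sc 3-Partition} and uses no earlier inapproximability result. It also gives more: the constant $3\cdot 10^{-4}$ can be replaced by $n^{1-1/c}$ for any fixed positive integer $c$, which nearly matches the trivial guarantee of $n-1$. For constant $n$, we keep their algorithm and reduce its analysis to a telescoping sum.
\end{abstract}

\section{Introduction}
When indivisible items are divided among agents, somebody may have to end up preferring the share of somebody else. Money is a classical remedy. With a suitable allocation and suitable {\em subsidies}, every agent likes her own items and payment at least as much as those of any other agent. Allocations for which such subsidies exist are called {\em envy-freeable}.

\citet{CI21} introduced the problem \problem\ (Subsidy Minimization for Envy-Freeness) of finding the envy-freeable allocation that is cheapest to subsidize, for $n$ agents with non-negative additive valuations over $m$ items. Write $\chi$ for the optimum and $\sumv v$ for the sum of the values of all agents for all items. An algorithm has approximation guarantee $\rho$ if its output needs subsidies of at most $\chi+\rho\cdot\sumv v$. Their main negative result is that a guarantee of $3\cdot 10^{-4}$ is NP-hard to achieve when $n$ is part of the input. They complement it by showing that, for constant $n$, any guarantee $\epsilon>0$ can be achieved in time polynomial in $m$ and $1/\epsilon$. We give simpler proofs of both results.

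The original hardness proof starts from a gap version of bounded-occurrence 3-dimensional matching \citep{CC06}, and so rests on the PCP theorem. It attaches three agents and three new items to each triplet, and bounds the subsidies by case analysis over four types of triplets. Our observation is that \problem\ creates a gap by itself. An agent who has no value for any item adds nothing to $\sumv v$, but she must be paid as much as the best-paid agent. So it is enough to make it hard to decide whether {\em some} agent needs one unit of money, and then to add many such dummy agents. The only danger is that the dummy agents remove envy by absorbing items, and one extra item rules this out. The proof needs only the strong NP-hardness of {\sc 3-Partition}, and it shows that even a guarantee of $n^{1-1/c}$ is NP-hard to achieve, for every fixed positive integer $c$.

For constant $n$, the original analysis compares two envy graphs. It simulates each edge of one by a walk in the other, built from the cycles of a permutation. We instead leave the optimal payments attached to the bundles and measure how far each agent is from being satisfied. The total shortfall is small, and it bounds the additional subsidy of every agent.

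\subsection{Related work}
Envy-freeness goes back to \citet{F67} and \citet{V74}. The subsidy model that we use is due to \citet{HS19}, who characterized envy-freeable allocations and their minimum payments. \citet{BDN+20} proved that a subsidy of $1$ per agent suffices when all item values are in $[0,1]$. Subsidy minimization has also been studied in house allocation, where each agent gets exactly one item. \citet{CLS+24} prove NP-hardness there, with a reduction in which copies of an agent multiply a small payment, and \citet{DLWZ26} prove it for binary valuations. For the two theorems considered here, we know of no proofs other than the original ones.

Several of our ingredients have appeared before. Encoding number partitioning by agents with identical valuations is folklore. \citet{CI21} use an item $\Lambda$ to impose a target value on an agent, and we keep both the device and the name. They also use agents of zero value, for a different purpose: their closing example shows that truthful algorithms must pay $n-1$ such agents.

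The algorithm of Section~\ref{sec:alg} is theirs, up to the rounding parameter and bookkeeping. The argument closest to our analysis is that of \citet[Lemma~3.6 of the arXiv version]{NSV21}, who follow \citet{BDN+20}. They show that an allocation with bounded envy needs only small payments once its bundles are redistributed to maximize welfare. We use this idea, with a shorter calculation, for bundles that already carry payments. That exactly envy-free payments can follow their bundles through such a redistribution was observed by \citet{BKNS22}.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} treats a constant number of agents, and Section~\ref{sec:hardness}, which can be read independently of it, contains the hardness proof. Section~\ref{sec:open} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}
An instance has a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m$ items. Agent $i$ has value $v_i(g)\geq 0$ for item $g$ and value $v_i(Y)=\sum_{g\in Y}v_i(g)$ for a bundle $Y\subseteq M$. Let $\sumv v=\sum_{i\in N}v_i(M)$ and $\max v=\max_{i\in N}v_i(M)$. An {\em allocation} $X=(X_1,\dots,X_n)$ partitions $M$ into $n$ possibly empty bundles. Its {\em social welfare} is $\SW(X,v)=\sum_{i\in N}v_i(X_i)$. A {\em redistribution} of $X$ is an allocation $(X_{\sigma(1)},\dots,X_{\sigma(n)})$, where $\sigma$ is a permutation of $N$.

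For a vector $\pi$ of non-negative payments, the pair $(X,\pi)$ is {\em envy-free} if
\begin{align}\label{eq:ef}
v_i(X_i)+\pi_i\geq v_i(X_j)+\pi_j \qquad\text{for all } i,j\in N.
\end{align}
If such a vector exists, $X$ is {\em envy-freeable}, and $\SUB(X,v)$ denotes the least possible value of $\sum_i\pi_i$. This is the value of a linear program, so it can be computed in polynomial time. \problem\ asks for an envy-freeable allocation that minimizes $\SUB(X,v)$, and we denote the minimum by $\chi$.

The {\em envy graph} of $X$ is the complete directed graph on $N$ with edge weights $\wgt(i,j)=v_i(X_j)-v_i(X_i)$. We use the following standard fact in Section~\ref{sec:alg} only, and include its proof for completeness.

\begin{theorem}[\citealp{HS19}]\label{thm:hs}
Suppose that $X$ has maximum social welfare among its redistributions. Let $\ell_i$ be the maximum weight of a simple path, possibly with no edges, that starts at $i$ in the envy graph of $X$. Then $X$ is envy-freeable and $\SUB(X,v)=\sum_{i\in N}\ell_i$.
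\end{theorem}

\begin{proof}
No cycle has positive weight, since rotating the bundles along it would increase the welfare. Hence $\ell_i\geq 0$ is also the maximum weight of a walk from $i$. This gives $\ell_i\geq\wgt(i,j)+\ell_j$, so $(X,\ell)$ is envy-free. If $(X,\pi)$ is envy-free, adding up (\ref{eq:ef}) along a heaviest path from $i$ gives $\pi_i\geq\ell_i$.
\end{proof}

\section{The approximation algorithm}\label{sec:alg}
In this section, $n$ is constant. Fix an accuracy $\epsilon\in(0,1]$. If $\max v=0$, every allocation is envy-free without payments. Otherwise, set
$$\delta=\frac{\epsilon\max v}{2mn^2}.$$
The {\em signature} of an allocation $X$ of some or all of the items is the $n\times n$ matrix with entries
$$P_{ij}=\sum_{g\in X_j}\left\lfloor v_i(g)/\delta\right\rfloor.$$
Each entry is an integer between $0$ and $2mn^2/\epsilon$, and $\delta P_{ij}\leq v_i(X_j)\leq \delta P_{ij}+m\delta$.

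The algorithm goes through the items $g_1,\dots,g_m$ and maintains a list of partial allocations, which initially holds only the empty one. In round $t$, it extends each allocation on the list in the $n$ possible ways of assigning $g_t$, and keeps one extension for each signature that occurs. The change in the signature depends only on $g_t$ and its recipient. So, by induction, the list after round $t$ represents the signature of every allocation of $g_1,\dots,g_t$.

Finally, for every allocation $A$ on the last list, the algorithm finds a redistribution $A'$ of maximum social welfare with respect to $v$. By Theorem~\ref{thm:hs}, each $A'$ is envy-freeable. The algorithm outputs one that minimizes $\SUB(A',v)$.

\begin{lemma}\label{lem:alg}
The output needs subsidies of at most $\chi+2mn^2\delta=\chi+\epsilon\max v$.
\end{lemma}

\begin{proof}
Let $(O,\pi)$ be envy-free with $\sum_i\pi_i=\chi$, and let $A$ be the allocation on the last list that has the signature of $O$. Then $|v_i(A_j)-v_i(O_j)|\leq m\delta$ for all $i$ and $j$. With $u_i=v_i(O_i)+\pi_i+m\delta$, the envy-freeness of $(O,\pi)$ gives
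\begin{align}\label{eq:sandwich}
v_i(A_j)+\pi_j\;\leq\; u_i\;\leq\; v_i(A_i)+\pi_i+2m\delta\qquad\text{for all } i,j\in N.
\end{align}
Write $A'_i=A_{\sigma(i)}$, and let the payments follow the bundles by setting $p_i=\pi_{\sigma(i)}$. Define the {\em shortfall} of agent $i$ as $r_i=u_i-v_i(A'_i)-p_i$. The left inequality in (\ref{eq:sandwich}) shows that $r_i\geq 0$. The right one, together with $\sum_ip_i=\sum_i\pi_i$, shows that
$$\sum_{i\in N}r_i\leq \SW(A,v)-\SW(A',v)+2mn\delta\leq 2mn\delta.$$
By the left inequality again, every edge in the envy graph of $A'$ satisfies
$$\wgt(i,j)=v_i(A'_j)-v_i(A'_i)\leq u_i-p_j-v_i(A'_i)=p_i-p_j+r_i.$$
Add this up along a simple path from $i$ to any node $s$. The payments telescope and no shortfall appears twice, so the path has weight at most $p_i-p_s+2mn\delta\leq p_i+2mn\delta$. Theorem~\ref{thm:hs} now gives $\SUB(A',v)\leq\sum_i(p_i+2mn\delta)=\chi+2mn^2\delta$.
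\end{proof}

It remains to bound the running time, counting arithmetic operations at unit cost. There are at most $D=(1+2mn^2/\epsilon)^{n^2}=\bigO((m/\epsilon)^{n^2})$ signatures. Store each list in a table indexed by signatures, where an entry records the recipient of the latest item and points to the entry that it extends. A round then takes time $\bigO(D)$. For each allocation $A$ on the last list, recovering $A$ and the values $v_i(A_j)$ takes time $\bigO(m)$. Finding $A'$ and $\SUB(A',v)$ takes constant time, by trying all permutations and all simple paths. The total is $\bigO(mD)$, and we have proved the following.

\begin{theorem}[\citealp{CI21}]\label{thm:upper}
For a constant number $n$ of agents and any $\epsilon\in(0,1]$, an envy-freeable allocation that needs subsidies of at most $\chi+\epsilon\max v$ can be found in time $\bigO(m(m/\epsilon)^{n^2})$, and hence in time $\bigO((m/\epsilon)^{n^2+2})$.
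\end{theorem}

\section{Hardness of approximation}\label{sec:hardness}
From now on, the number $n$ of agents is part of the input.

\begin{theorem}\label{thm:hardness}
For every fixed integer $c\geq 1$, it is NP-hard to find an envy-freeable allocation that needs subsidies of at most $\chi+n^{1-1/c}\sumv v$.
\end{theorem}

For $c=1$ the additive term is $\sumv v$, so this case already implies the theorem of \citet{CI21}, in which the term is $3\cdot10^{-4}\sumv v$.

We reduce from {\sc 3-Partition}. Its input consists of positive integers $a_1,\dots,a_{3k}$ and $B$, with $\sum_j a_j=kB$ and $B/4<a_j<B/2$ for all $j$. The question is whether the numbers $a_j$ can be split into $k$ groups, each of sum $B$. The problem is NP-complete even when all numbers are written in unary \citep[problem SP15]{GJ79}.

\subsection{The reduction}
Let $S=(k+1)^2B$ and $n=(2S)^c$. There are $3k+1$ items, called $g_1,\dots,g_{3k}$ and $\Lambda$. Of the $n$ agents, $k+1$ are {\em regular} and the other $d=n-k-1$ are {\em dummies}. The table lists their values.
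\begin{center}
\begin{tabular}{r|cc}
 & $g_j$ & $\Lambda$\\\hline
regular agent & $a_j$ & $B$\\
dummy & $0$ & $0$
\end{tabular}
\end{center}
Since $B$ is given in unary and $c$ is fixed, the construction takes polynomial time. Each regular agent has total value $(k+1)B$. Therefore $\sumv v=S$, and the additive term in Theorem~\ref{thm:hardness} equals
$$n^{1-1/c}\sumv v=(2S)^{c-1}S=n/2.$$
Also, $n\geq 2(k+1)^2\geq 4(k+1)$, so $d\geq 3n/4$.

\subsection{Lower bound on subsidies}
\begin{claim}\label{claim:no}
If the {\sc 3-Partition} instance has no solution, then every envy-free pair $(X,\pi)$ has total payment more than $n/2$.
\end{claim}

\begin{proof}
Suppose that all $k+1$ regular agents have value at least $B$ for their own bundles. The items are worth $(k+1)B$ in total, so these agents hold all the items and each has value exactly $B$. One of them holds just $\Lambda$, and the bundles of the other $k$ solve the {\sc 3-Partition} instance, a contradiction.

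Hence, by integrality, some regular agent $i$ has $v_i(X_i)\leq B-1$. She does not envy the holder of $\Lambda$, so $\pi_i\geq 1$. No dummy envies agent $i$, so every dummy is paid at least $1$ as well. The total payment is at least $d+1>n/2$.
\end{proof}

\subsection{Upper bound on subsidies}\label{sec:yes}
Suppose that the {\sc 3-Partition} instance has a solution. Give its $k$ groups to $k$ of the regular agents, give $\Lambda$ to the remaining one, and give nothing to the dummies. Each regular agent values every non-empty bundle, including her own, at $B$. The dummies value all bundles at $0$. So the allocation is envy-free without payments, and $\chi=0$.

Now run an algorithm with the guarantee of Theorem~\ref{thm:hardness} and compute $\SUB(X,v)$ for its output $X$. If the {\sc 3-Partition} instance has a solution, the result is at most $\chi+n/2=n/2$. Otherwise, it exceeds $n/2$ by Claim~\ref{claim:no}. This decides {\sc 3-Partition} and completes the proof of Theorem~\ref{thm:hardness}.\qed

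\subsection{Adapting the proof to a prescribed optimum}\label{sec:positive}
The reduction of \citet{CI21} also allows the optimum of the yes-instances to be any prescribed positive amount. Theorem~\ref{thm:hardness} does not need this, but our reduction can do the same.

\begin{claim}
For every fixed rational $\chi_0>0$ and integer $c\geq1$, it is NP-hard to distinguish instances with $\chi=\chi_0$ from instances with $\chi>\chi_0+n^{1-1/c}\sumv v$.
\end{claim}

\begin{proof}
Scaling all values scales $\chi$ and $\sumv v$ by the same factor, so we may take $\chi_0=1$. Repeat the construction with $n=(2S+2)^c$ agents, and let each of the $d=n-k-1$ dummies have value $1/d$ for $\Lambda$. Then $\sumv v=S+1$, and the additive term is again $n/2$. As $n>4(k+1)$, we have $d\geq 3n/4>1+n/2$.

Consider any envy-free pair. If some regular agent has value at most $B-1$ for her bundle, then, as before, she is paid at least $1$, and so is every dummy who does not hold $\Lambda$. The total is then at least $d>1+n/2$. Otherwise, the regular agents hold all the items and the {\sc 3-Partition} instance has a solution. In this case each dummy is paid at least $1/d$, since she does not envy the holder of $\Lambda$, and the total is at least $1$.

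Thus $\chi\geq1$ always, and $\chi>1+n/2$ if there is no solution. If there is one, take the allocation of Section~\ref{sec:yes} and pay $1/d$ to each dummy. This equals a dummy's value for $\Lambda$ and is less than $B$, so nobody is envious and $\chi=1$.
\end{proof}

\section{Concluding remarks}\label{sec:open}
\citet{CI21} observe that a guarantee of $n-1$ is trivial: give all the items to an agent who values $M$ most, and pay $\max v$ to everybody else. They ask for the gap between this guarantee and their constant lower bound to be closed. Theorem~\ref{thm:hardness} determines the exponent of $n$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has guarantee $n^{1-\gamma}$ for any fixed $\gamma>0$. Since $\max v\leq\sumv v$, the same holds when the error is measured in units of $\max v$.

Our hard instances have only two distinct valuation functions. They rely on agents whose total value is much smaller than that of the others, although, by Section~\ref{sec:positive}, it need not be zero. The definition of \problem\ allows this. Our argument does not address the restricted problem in which all agents have the same value for $M$, and it would be interesting to know the best guarantee there.

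\end{document}
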